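\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent{\sc Proof:}}{\strut\hfill$\Box$\medskip}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\ER}{\mathcal{ER}}
\newcommand{\CR}{\mathcal{CR}}
\newcommand{\Ran}{\mathcal R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\hx}{\widehat x}

\title{Optimal Investment Stopping in Incomplete Factor Markets:\\ A Second Critical Discount Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
We study finite-horizon investment with discretionary stopping when the market price of risk is a smooth, bounded, nowhere vanishing function of a nondegenerate diffusion factor. The variational inequality is fully nonlinear and degenerate, and duality does not linearize it. We show that a second Sharpe ratio $\theta_*$ controls the degeneracy. For one stock and one factor with correlation $\rho$, it is the usual Sharpe ratio divided by $|\rho|$. For the utility $\frac1\gamma[(x-b)^++K]^\gamma$ with $0<\gamma<1$, $0\le K<b$ and interest rate $r>0$, the exercise boundary is $C^\infty$ wherever it is finite, in every dimension, if the discount rate satisfies $\beta\le r\gamma+\frac{\gamma\theta_*^2}{2(1-\gamma)}$. For a class of nonconcave utilities, an analogous inequality and a condition at zero wealth give an optimal strategy, unique up to the first optimal stopping time. For the option-type utility these conditions are sharp. An optimal strategy exists from every state of every one-stock, one-factor market with correlation $\rho$ and Sharpe ratio at least $\theta_0>0$ if and only if either $\rho=0$, or $K=0$ and $\beta\le r\gamma+\frac{\gamma\theta_0^2}{2\rho^2(1-\gamma)}$.

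\bigskip\noindent{\bf Keywords}: Optimal investment; Optimal stopping; Incomplete market; Degenerate Bellman equation; Free boundary; Nonexistence.

\bigskip\noindent{\bf Mathematics Subject Classification.} 35R35; 60G40; 91G10; 93E20.
\end{abstract}

\section{Introduction}

An investor who chooses both a portfolio and a date at which to leave the market faces a mixed problem of control and stopping. The problem is not jointly concave in the two decisions, even for a concave utility, so the usual existence theory does not apply. Karatzas-Wang (2000) reduced it, in complete markets, to a family of pure stopping problems. They gave sufficient conditions for an optimal strategy to exist, and an example in which none does. Henderson-Hobson (2008) found that an option to stop can make a risk-averse owner of an indivisible asset accept fair gambles; see also Fabre-Royer-Touzi (2013). Option compensation is a second source of nonconcavity, studied without stopping by Carpenter (2000) and Bichuch-Sturm (2014).

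The free boundary has mostly been studied through a dual transformation that makes the equation linear. This is the approach of Jian-Li-Yi (2014), Guan-Li-Xu-Yi (2015) and Ma-Xing-Zheng (2019) for constant coefficients. Xing-Ma-Zheng (2024) treat a filtered drift, and Ferrari-Sch\"utz (2026) treat a related consumption problem with a mean-reverting return. In both cases the market is complete and the dual operator is linear. Jeon-Kim-Park-Reppen (2026) obtain smooth boundaries in a multi-factor capacity problem. For fully nonlinear obstacle problems, Audrito-Kukuljan (2023) prove that the regular part of the free boundary is smooth, assuming uniform parabolicity.

Our starting point is Guan-Li-Xu-Yi (2015). For a manager with utility $\frac1\gamma[(x-b)^++K]^\gamma$ and a constant Sharpe ratio $\lambda$, they classify the exercise region by comparing the discount rate $\beta$ with
\begin{equation}\label{betac}
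\beta_c(\lambda)=r\gamma+\frac{\gamma\lambda^2}{2(1-\gamma)}.
\end{equation}
We ask what remains of their theory when investment opportunities are random and cannot be hedged. The dual equation is then fully nonlinear as well. The equation degenerates where the optimal portfolio vanishes, and it is singular where the value function is affine in wealth. An affine piece can mean that the manager wants an instantaneous lottery between leaving and staying, which continuous trading can only approximate.

The answer involves the same function $\beta_c$, evaluated at a larger Sharpe ratio $\theta_*$ defined in \eqref{thetastar}. We work throughout under the assumptions (M) and (U) of Section 2.

First, we prove that the value function is strictly concave and that an optimal strategy exists, unique up to the first optimal stopping time. The hypotheses are a pointwise inequality involving $\theta_*$ and a condition at zero wealth (Theorem \ref{thm:exist}).

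Second, take the option-type utility with $0\le K<b$ and $r>0$. If $\beta\le\beta_c(\theta_*)$, the exercise boundary is a $C^\infty$ graph wherever it is finite, for any number of stocks and factors (Theorem \ref{thm:fb}). The main step is that this inequality forces the equation to be uniformly parabolic near the exercise region (Lemma \ref{lem:parabolic}).

Third, for the same utility we determine exactly when an optimal strategy exists in all one-stock, one-factor markets with a given correlation $\rho$ and a given lower bound $\theta_0$ on the Sharpe ratio (Theorem \ref{thm:sharp}). For every $\beta>\beta_c(\theta_0/|\rho|)$ there is a smooth market in which the value function has an affine piece ending on the exercise boundary. An optimal strategy then exists from at most one wealth level inside that piece.

Several tools are borrowed. The semiconvexity estimates follow Krylov (1980), and the fast-trading argument in Lemma \ref{lem:basic} follows Lemma 2.1 of Guan-Li-Xu-Yi (2015). Directional monotonicity and blow-up are standard for obstacle problems (Caffarelli (1998), Soner-Shreve (1991)). The partial Legendre transformation is that of Kinderlehrer-Nirenberg (1977).

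Section 2 sets up the model and the HJB equation. Section 3 constructs the optimal strategy, Section 4 studies the free boundary, and Section 5 gives the classification. Section 6 concludes.

\section{Model Formulation}

\subsection{The manager's problem}

Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration. Let $H=\R^n\times\{0\}\subset\R^d$, and let $\Pi$ be the orthogonal projection onto $H$. The factor $Z\in\R^m$ and the $n$ stock prices satisfy
\[
dZ_s=\mu(Z_s)ds+a(Z_s)dW_s,\qquad \frac{dS_{i,s}}{S_{i,s}}=r\,ds+\Sigma_i(Z_s)\cdot\big(\theta(Z_s)ds+dW_s\big),
\]
where $r\ge0$ and the vectors $\Sigma_i(z)$ form a basis of $H$. We describe a portfolio by its volatility vector $\pi_s\in H$, so that wealth obeys
\[
dX_s=rX_sds+\pi_s\cdot\big(\theta(Z_s)ds+dW_s\big).
\]
It is admissible if $\pi$ is progressively measurable, $\int_t^T|\pi_s|^2ds<\infty$ a.s., and $X\ge0$. Given $\beta>0$ and an initial state $P=(t,x,z)$, the manager chooses a pair $(X,\tau)$, where $\tau\in[t,T]$ is a stopping time, to attain
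\begin{equation}\label{value}
V(P)=\sup_{(X,\tau)}\E\big[e^{-\beta(\tau-t)}g(X_\tau)\big].
\end{equation}
The model is time-homogeneous, so we allow every real $t<T$. We write $y=(x,z)$. The standing assumptions are as follows.

\medskip\noindent{\bf (M)} The functions $\mu$, $a$ and $\theta:\R^m\to H$ are smooth, with bounded derivatives of every order $\ge1$. The functions $a$ and $\theta$ are bounded. For every $z$, $aa^\top(z)$ is positive definite and $\theta(z)\ne0$.

\medskip\noindent{\bf (U)} The utility $g:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing and unbounded. Its concave hull $\ph$ belongs to $C^{1,1}_{loc}(0,\infty)$, and $\ph+x^2|\ph''|\le C(1+x^\gamma)$ for some $\gamma\in(0,1)$. There is a finite, possibly empty, union $I$ of disjoint nondegenerate compact intervals, on each of which $\ph$ is affine. On $J=(0,\infty)\setminus I$ we have $g=\ph\in C^\infty$ and $\ph''<0$.

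\medskip
Thus $\ph'>0$, and $g=\ph$ outside the interior of $I$, including at $x=0$. The main example is
\begin{equation}\label{option}
g(x)=\frac1\gamma\big[(x-b)^++K\big]^\gamma,\qquad b>0,\quad K\ge0.
\end{equation}
Put $c=b-K$. Here $I=[0,\hx]$ for some $\hx>b$, the hull has a constant slope $k$ on $I$, and $\ph=(x-c)^\gamma/\gamma$ for $x\ge\hx$.

Let $\Ran(z)\subset\R^d$ be the span of the rows of $a(z)$, and define
\begin{equation}\label{thetastar}
\theta_*(z)=\inf\{|\zeta|:\ \zeta\in\Ran(z),\ \Pi\zeta=\theta(z)\}\in[\,|\theta(z)|,\infty\,].
\end{equation}
This is the least total volatility of a function of the factors whose exposure to the traded noise is $\theta$. It is infinite exactly when some portfolio uncorrelated with the factors earns a risk premium. For $x\in J$ and $\lambda\in[0,\infty]$, set
\[
\Psi(x,\lambda)=\frac{\lambda^2\ph'(x)^2}{2|\ph''(x)|}+rx\ph'(x)-\beta\ph(x).
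\]
For the utility \eqref{option},
\begin{equation}\label{Psi}
\Psi(x,\lambda)=(x-c)^\gamma\Big[\frac{\beta_c(\lambda)-\beta}{\gamma}+\frac{rc}{x-c}\Big].
\end{equation}

\subsection{Concavification and the terminal time}

Let $\Q$ be the measure under which $R=W+\int\theta(Z)ds$ is a Brownian motion. The factor solves a Lipschitz equation driven by $R$, so $R$ and $W$ generate the same filtration. Put $h=T-t$ and rescale $[t,T]$ to $[0,1]$. On one fixed Wiener space we then have
\begin{gather*}
dZ_s=h(\mu-a\theta)(Z_s)ds+\sqrt h\,a(Z_s)dR_s,\qquad Z_0=z,\\
D_s=\exp\Big(\sqrt h\int_0^s\theta(Z_l)\cdot dR_l-\frac h2\int_0^s|\theta(Z_l)|^2dl\Big).
\end{gather*}
A \emph{normalized pair} $(M,\sigma)$ consists of a nonnegative stochastic integral $M$ against $\Pi R$, started at $1$, and a stopping time $\sigma\le1$. These pairs do not depend on $P$, and
\begin{equation}\label{rep}
V(P)=\sup_{(M,\sigma)}F^g(P;M,\sigma),\qquad F^f(P;M,\sigma)=\E^\Q\big[D_\sigma e^{-\beta h\sigma}f(xe^{rh\sigma}M_\sigma)\big].
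\end{equation}

By (M), $D$ is smooth in $(\sqrt h,z)$. The suprema of $D$ and its derivatives, over $s$ and over compact parameter sets, have moments of all orders (Kunita (1990), Chapter 4). Also $\E^\Q M_\sigma\le1$ and $\Q(\sup M>\lambda)\le1/\lambda$. H\"older's inequality and (U) therefore give three facts, uniformly over all pairs.
\begin{itemize}
\item $F^g$ and $F^\ph$ are equicontinuous on compact subsets of $\{t\le T,\ x\ge0\}$.
\item $F^\ph$ is bounded in $C^{1,1}$, as a function of $(\sqrt h,x,z)$, on compact subsets of $\{h\ge0,\ x>0\}$.
\item Under either measure, $\sup_sX_s^\gamma$ is bounded in $L^p$ for $1<p<1/\gamma$. Moreover $V\le C(1+x^\gamma)$ for bounded $h$.
\end{itemize}
The last fact supplies the tightness and uniform integrability used below.

\begin{lemma}\label{lem:basic}
The function $V$ is concave and strictly increasing in $x$, nonincreasing in $t$, and unchanged if $g$ is replaced by $\ph$ in \eqref{value}. Extended by $V(T,x,z)=\ph(x)$, it is continuous on $\{t\le T,\ x\ge0\}$, and $V(t,0,z)=g(0)$. For every admissible $X$, the process $e^{-\beta s}V(s,X_s,Z_s)$ is a supermartingale on $[t,T]$.
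\end{lemma}
\begin{proof}
Continuity for $t<T$ follows from \eqref{rep}. By equicontinuity, countably many normalized pairs suffice to be $\eps$-optimal at all states. Pasting them onto a given strategy gives the supermartingale property on $[t,T)$, as in the usual dynamic programming argument (Krylov (1980), Chapter 3). Monotonicity in $t$ follows from time-homogeneity, and zero wealth is absorbing.

Let $0<x_1<x<x_2$. Use $\pi=Ne_1$ until wealth leaves $(x_1,x_2)$ or the time reaches $t+1/N$. As $N\to\infty$, the final wealth converges in law to the distribution on $\{x_1,x_2\}$ with mean $x$. The supermartingale property and continuity give concavity. Hence $V\ge\ph$, and $V$ is strictly increasing because $\ph$ is unbounded.

For any pair and any $s<T$, we now have $V(P)\ge\E[e^{-\beta(\tau\wedge s-t)}\ph(X_{\tau\wedge s})]$. Letting $s\uparrow T$ shows that $V=\sup F^\ph$. At $h=0$ this supremum equals $\ph(x)$ by Jensen's inequality. Continuity and the supermartingale property thus extend to $T$.
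\end{proof}

Set $u=V-\ph$. Within $\{t<T,\ x>0\}$, define the exercise and continuation regions
\[
\ER=\{u=0\},\qquad \CR=\{u>0\}.
\]
Call $(X^j,\tau_j)$ \emph{maximizing} at $P$ if $\E[e^{-\beta(\tau_j-t)}\ph(X^j_{\tau_j})]\to V(P)$. Lemma \ref{lem:basic} then gives, for all stopping times $\sigma_j\le\tau_j$,
\begin{equation}\label{maxseq}
\E\big[e^{-\beta(\sigma_j-t)}V(\sigma_j,X^j_{\sigma_j},Z_{\sigma_j})\big]\to V(P),\qquad \E\,u(\tau_j,X^j_{\tau_j},Z_{\tau_j})\to0.
\end{equation}
We also use the concavity defect
\[
\Delta(s,x_1,x_2,z)=V\big(s,\tfrac{x_1+x_2}2,z\big)-\tfrac12V(s,x_1,z)-\tfrac12V(s,x_2,z)\ge0.
\]
It vanishes exactly when $V(s,\cdot,z)$ is affine between $x_1$ and $x_2$. Suppose that $\Delta(t,x_1,x_2,z)=0$ and that $(X^{i,j},\tau^i_j)$ is maximizing at $(t,x_i,z)$, $i=1,2$. The average of two admissible wealth processes is admissible, so Lemma \ref{lem:basic} and \eqref{maxseq} yield
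\begin{equation}\label{defect}
\E\,\Delta(\sigma_j,X^{1,j}_{\sigma_j},X^{2,j}_{\sigma_j},Z_{\sigma_j})\to0\qquad\text{whenever }\sigma_j\le\tau^1_j\wedge\tau^2_j.
\end{equation}

\subsection{The HJB equation}

For $\pi\in H$, let
\[
L^\pi f=\tfrac12|\pi|^2f_{xx}+\pi\cdot(\theta f_x+a^\top\nabla_zf_x)+\tfrac12\tr(aa^\top D_z^2f)+\mu\cdot\nabla_zf+rxf_x-\beta f.
\]
The variational inequality is $\min\{-V_t-\sup_\pi L^\pi V,\ V-\ph\}=0$. The diffusion matrix of $L^\pi$ is the Gram matrix of $\pi$ and the rows of $a$. It is nonsingular if and only if $\pi\notin\Ran(z)$. The next two lemmas contain what we need about this inequality.

\begin{lemma}\label{lem:comp}
Let $O\subset(0,\infty)\times\R^m$ be bounded and open, and let $t<t'\le T$. Suppose that $\Phi$ is smooth on $[t,t']\times\overline O$ and satisfies there $\Phi\ge\ph$ and $\Phi_t+L^\pi\Phi\le0$ for all $\pi\in H$. If $V\le\Phi$ on $([t,t']\times\partial O)\cup(\{t'\}\times O)$, then $V\le\Phi$ on $\{t\}\times O$. If $\Phi$ is independent of time, the only boundary condition needed is $V(t,\cdot)\le\Phi$ on $\partial O$.
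\end{lemma}
\begin{proof}
Let $\sigma$ be the exit time from the cylinder. By Lemma \ref{lem:basic}, the payoff of a pair $(X,\tau)$ is at most the expected discounted value of $\Phi$ at $\tau\wedge\sigma$. By It\^o's formula, the discounted process $\Phi$ is a bounded local supermartingale up to $\sigma$, which proves the claim. For the last assertion take $t'=T$ and use the monotonicity of $V$ in $t$.
\end{proof}

\begin{lemma}\label{lem:reg}
On $\{t<T,\ x>0\}$, $V$ is locally semiconvex, and $V_t$ and $D_y^2V$ are locally bounded. The gradient $\nabla_yV$ is continuous on $\{t\le T,\ x>0\}$. If a smooth $\Phi$ touches $V$ from below at a point with $t<T$ and $x>0$, then at that point
\begin{equation}\label{super}
\Phi_t+L^\pi\Phi\le0\qquad\text{for all }\pi\in H.
\end{equation}
Call a point \emph{regular} if $V$ has a second-order Taylor expansion there. Almost every point is regular, and $V$ itself satisfies \eqref{super} at such points. At regular points of $\CR$ where $V_{xx}<0$,
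\begin{equation}\label{HJB}
V_t+\max_{\pi\in H}L^\pi V=0,\quad\text{with maximizer }\ \pi^*=\frac{\eta}{|V_{xx}|},\quad \eta=\theta V_x+\Pi a^\top\nabla_zV_x.
\end{equation}
\end{lemma}
\begin{proof}
The bounds on $F^\ph$ show that $V$ is locally semiconvex, hence locally Lipschitz, and that the semiconvexity in $y$ is uniform up to $T$. The supermartingale property gives \eqref{super}, and Alexandrov's theorem gives the statements about regular points other than \eqref{HJB}.

For a linear, possibly degenerate, operator with smooth coefficients, viscosity supersolutions are distributional supersolutions (Ishii (1995)). Taking $\pi=0$ gives $\tr(aa^\top D_z^2V)\le C$ locally, as measures. Since also $V_{xx}\le0$, the positive semidefinite measure $D_y^2V+C\,\mathrm{Id}$ has a locally bounded trace. Hence $D_y^2V$ is locally bounded. Each $V(t,\cdot)$, $t\le T$, is therefore $C^1$, and uniform semiconvexity together with continuity gives the continuity of $\nabla_yV$.

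Suppose the left side of \eqref{HJB} is negative at a regular point $P_0\in\CR$ with $V_{xx}<0$. Let $\Phi$ be the Taylor polynomial plus $\eps|P-P_0|^2-\eps'$. The maximum over $\pi$ is continuous in the derivatives as long as $\Phi_{xx}<0$. Choosing first $\eps$, then a cylinder, then $\eps'>0$ small, we may apply Lemma \ref{lem:comp}. It gives $V(P_0)\le V(P_0)-\eps'$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:affine}
{\rm(i)} Let $t<T$ and $0<x_1<x_2$, and put $Y(t,z)=\frac{V(t,x_2,z)-V(t,x_1,z)}{x_2-x_1}>0$. If $V(t,\cdot,z)$ is affine on $[x_1,x_2]$, then
\begin{equation}\label{char}
\theta Y+\Pi a^\top\nabla_zY=0\qquad\text{at }(t,z).
\end{equation}
{\rm(ii)} If $(t,x,z)\in\ER$, then $x\in J$, $\nabla_yu(t,x,z)=0$ and $\Psi(x,|\theta(z)|)\le0$.
\end{lemma}
\begin{proof}
(i) By Lemma \ref{lem:reg}, locally $\pi\cdot\eta-\frac12|\pi|^2|V_{xx}|\le C$ a.e.\ for all $\pi\in H$. Thus $|\eta|^2\le2C|V_{xx}|$. Integration in $x$ gives
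\[
(x_2-x_1)\,|\theta Y+\Pi a^\top\nabla_zY|^2\le2C\big(V_x(t,x_1,z)-V_x(t,x_2,z)\big)
\]
for almost every $(t,z)$, and for every $(t,z)$ by continuity. This proves \eqref{char}.

(ii) The gradient vanishes at a minimum of $u$. The point $x$ is not interior to $I$, since $\Phi=\ph$ would violate \eqref{super} for large $\pi$ in the direction $\theta$. If $x$ were an endpoint of $I$, then $V(t,\cdot,z)$ would lie below the tangent line of $\ph$ at $x$. It would equal $\ph$ on a whole component of $I$, which we have just excluded. So $x\in J$, and \eqref{super} applies with $\Phi=\ph$. Finally, $\sup_\pi L^\pi\ph=\Psi(x,|\theta(z)|)$.
\end{proof}

\section{The optimal strategy of problem \eqref{value}}

We first show that $\theta_*$ restricts the places where an affine piece of $V$ can meet the exercise region.

\begin{lemma}\label{lem:lottery}
Let $(t_0,x_0,z_0)\in\ER$. If $V(t_0,\cdot,z_0)$ is affine between $x_0$ and some $x_1\ne x_0$, then $\Psi(x_0,\theta_*(z_0))\le0$.
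\end{lemma}
\begin{proof}
We may take $x_1>0$. By semiconvexity, a quadratic polynomial $\omega(t,z)$ touches $V(\cdot,x_1,\cdot)$ from below at $(t_0,z_0)$. Let $p=\nabla_z\omega(t_0,z_0)/(x_1-x_0)$. Lemma \ref{lem:affine} gives $\theta\ph'(x_0)+\Pi a^\top p=0$, so that
\[
|a^\top p|\ge\theta_*(z_0)\ph'(x_0).
\]
Put $\xi(z)=x_0+p\cdot(z-z_0)/\ph''(x_0)$, and consider the chord
\[
\Phi(t,x,z)=\ph(\xi(z))+(x-\xi(z))\,\frac{\omega(t,z)-\ph(\xi(z))}{x_1-\xi(z)}.
\]
By concavity, $\Phi$ touches $V$ from below at $(t_0,x,z_0)$ for every $x$ strictly between $x_0$ and $x_1$. At $(t_0,x_0,z_0)$ we compute
\[
\Phi_x=\ph',\quad \nabla_z\Phi_x=p,\quad \Phi_t=0,\quad \nabla_z\Phi=0,\quad D_z^2\Phi=\frac{pp^\top}{|\ph''|}.
\]
Use \eqref{super} with $\pi=0$ and let $x\to x_0$. The result is $\frac{|a^\top p|^2}{2|\ph''|}+rx_0\ph'-\beta\ph\le0$, which implies the assertion.
\end{proof}

For the rest of this section we assume
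\begin{equation}\label{cond}
\Psi(x,\theta_*(z))>0\qquad\text{for all }x\in J,\ z\in\R^m,
\end{equation}
together with at least one of the following conditions, which deal with zero wealth:
\begin{equation}\label{zero}
\text{(a) }\theta_*\equiv\infty;\qquad\text{(b) }\ph'(0+)=\infty;\qquad\text{(c) }g(0)=0\text{ and }0\in I.
\end{equation}

\begin{lemma}\label{lem:strict}
Under \eqref{cond} and one of the conditions \eqref{zero}, $V(t,\cdot,z)$ is strictly concave for all $t<T$ and all $z$.
\end{lemma}
\begin{proof}
In case (a), equation \eqref{char} cannot hold, and we are done. In the other cases, suppose that $V(t,\cdot,z)$ is affine on $[x_1,x_2]$ with $0<x_1<x_2$. Take maximizing sequences $(X^{i,j},\tau^i_j)$ at $(t,x_i,z)$.

In case (c) we modify them. Choose $\delta>0$ with $[0,\delta]\subset I$. On $\{X_\tau<\delta\}$, hold only the riskless asset after $\tau$ and stop at $T$. The loss is at most $\beta\,\E[(T-\tau)\ph(X_\tau);X_\tau\le\delta]$. By Lemma \ref{lem:affine}(ii) and $\ph(0)=0$, the function $(T-s)\ph(x)$ vanishes on $\{u=0,\ x\le\delta\}$. So the loss tends to zero, by \eqref{maxseq} and tightness. We may thus assume in case (c) that wealth is at least $\delta$ whenever stopping occurs before $T$.

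Fix $s\in(t,T)$ and put $\sigma_j=\tau_j^1\wedge\tau_j^2\wedge s$. Along a subsequence, $(\sigma_j,X^{1,j}_{\sigma_j},X^{2,j}_{\sigma_j},Z_{\sigma_j})$ converges in law to some $(\sigma,\xi_1,\xi_2,\zeta)$. By \eqref{maxseq} and \eqref{defect},
\begin{equation}\label{limit}
\E\big[e^{-\beta(\sigma-t)}V(\sigma,\xi_i,\zeta)\big]=V(t,x_i,z),\qquad\Delta(\sigma,\xi_1,\xi_2,\zeta)=0\ \text{ a.s.}
\end{equation}
On $\{\sigma<s\}$ there is an index $i$ with $u(\sigma,\xi_i,\zeta)=0$, and with $\xi_i\ge\delta$ in case (c). If $\xi_i>0$, then Lemma \ref{lem:lottery} and \eqref{cond} force $\xi_1=\xi_2$. If $\xi_i=0$, we are in case (b). Then $V(\sigma,\cdot,\zeta)$ has infinite slope at $0$, and again $\xi_1=\xi_2$.

It remains to consider $\{\sigma=s\}$. Fix $\eps>0$. For $s$ close to $T$ and $|z|\le1/\eps$, the function $V(s,\cdot,z)$ is not affine on any subinterval of $[0,1/\eps]$ of length $\eps$. Indeed, apply \eqref{char} to the right half of such an interval. As $s\uparrow T$, $\nabla_zY\to0$ uniformly by Lemma \ref{lem:reg}, whereas $|\theta|Y$ stays bounded away from zero.

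The laws of $(\sigma,\xi_1,\xi_2,\zeta)$ are tight uniformly in $s$. Hence $\xi_1-\xi_2\to0$ in probability as $s\uparrow T$. Uniform integrability and \eqref{limit} give $V(t,x_1,z)=V(t,x_2,z)$, contrary to strict monotonicity.
\end{proof}

\begin{theorem}\label{thm:exist}
Assume {\rm(M)}, {\rm(U)}, \eqref{cond} and one of the conditions \eqref{zero}. From every $P=(t,x,z)$ with $t<T$ and $x>0$, problem \eqref{value} has an optimal pair $(X^*,\tau^*)$ with
\[
\tau^*=\inf\{s\ge t:\ u(s,X^*_s,Z_s)=0\}.
\]
Every optimal pair $(X,\tau)$ satisfies $\tau\ge\tau^*$ and $X=X^*$ on $[t,\tau^*]$.
\end{theorem}
\begin{proof}
If $P\in\ER$, then $g(x)=\ph(x)$ by Lemma \ref{lem:affine}(ii), and it is optimal to stop at once. Assume $u(P)>0$, and let $(X^j,\tau_j)$ be maximizing.

\emph{Step 1: a Cauchy property.} Put $U^j_s=u(s,X^j_s,Z_s)$ and, for $0<\eps<u(P)$, let $T_j(\eps)=\inf\{s:U^j_s\le\eps\}<T$. By \eqref{maxseq}, $\PP(\tau_j<T_j(\eps))\to0$. We claim that
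\begin{equation}\label{cauchy}
\sup_{s\le T_j(\eps)\wedge T_l(\eps)}\big(|X^j_s-X^l_s|+|U^j_s-U^l_s|\big)\to0\quad\text{in probability as }j,l\to\infty.
\end{equation}
Apply \eqref{defect} at the earliest of $T_j(\eps)$, $T_l(\eps)$, $\tau_j$, $\tau_l$ and the first time that $|X^j-X^l|=\delta$. By Lemma \ref{lem:strict}, $\Delta$ is bounded away from zero on compact subsets of $\{u(s,x_1,z)\ge\eps,\ |x_1-x_2|\ge\delta\}$. Tightness gives the claim for $X$, and continuity of $u$ gives it for $U$.

\emph{Step 2: the limit.} Let $\eps_j=4^{-j}u(P)$. Pass to a subsequence and use the Borel--Cantelli lemma. Then almost surely, for all large $j$, we have $T_j(\eps_j)\le\tau_j$, and the supremum in \eqref{cauchy} with $l=j+1$ and $\eps=\eps_j$ is at most $\eps_j$.

Put $s_j=T_j(3\eps_j)$. For large $j$, continuity gives $U^{j+1}\ge2\eps_j>3\eps_{j+1}$ on $[t,s_j]$, so $s_j<s_{j+1}$. The stopping times $\sigma_j=\inf_{l\ge j}(s_l\wedge\tau_l)$ therefore equal $s_j$ for large $j$, and increase to a limit $\tau^*$. On each $[t,\sigma_j]$, the processes $X^l$ converge uniformly to a process $X^*$. For large $j$ we have $|u(s,X^*_s,Z_s)-U^j_s|\le\frac43\eps_j$ there. Thus $u(s,X^*_s,Z_s)$ is positive for $s<\tau^*$ and tends to zero along $\sigma_j$.

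Discounted wealth processes are stochastic integrals against $\Pi R$, and this class is closed under uniform convergence in probability. A nonnegative continuous local martingale on $[t,\tau^*)$ converges at $\tau^*$ and has finite quadratic variation. So $X^*$ extends to an admissible wealth process, and $\tau^*$ is as in the statement. Apply \eqref{maxseq} to $X^l$ at time $\sigma_j$, and let $l\to\infty$ and then $j\to\infty$. We obtain
\begin{equation}\label{optphi}
V(P)=\E\big[e^{-\beta(\tau^*-t)}\ph(X^*_{\tau^*})\big].
\end{equation}

\emph{Step 3: return to $g$.} We show that $X^*_{\tau^*}$ avoids the interior of $I$. On $\{\tau^*<T\}$ this is Lemma \ref{lem:affine}(ii). To treat $\{\tau^*=T\}$, write $h=T-s$. For small $h$, locally uniformly in $(x',z')\in\operatorname{int}I\times\R^m$,
\begin{equation}\label{lower}
u(s,x',z')\ge c_1\sqrt h\qquad\text{with }c_1>0.
\end{equation}
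To see this, use $\pi=\eps h^{-1/2}\theta(z')$, and stop at $T$ or when wealth leaves a fixed neighborhood of $x'$ in $I$. For small $\eps$, time $T$ is reached with probability at least $\frac12$. Expected wealth then rises by at least $\eps\sqrt h\,(\frac12|\theta(z')|^2-o(1))$. Since $\ph$ is affine there and discounting costs $O(h)$, \eqref{lower} follows.

On the other hand, \eqref{optphi} shows that $e^{-\beta s}V(s,X_s^*,Z_s)$ is a martingale up to $\tau^*$. The conditional density of $\PP$ with respect to $\Q$ over $[s,\tau^*]$ has mean one, and differs from one by $O(\sqrt h)$ in every conditional $L^q$ norm. Fix $1<p<1/\gamma$. Jensen's inequality under $\Q$ and H\"older's inequality give, on $\{s<\tau^*\}$,
\[
V(s,X^*_s,Z_s)\le\ph(e^{rh}X^*_s)+C\sqrt h\,\Big(\E^\Q\big[|\ph(X^*_{\tau^*})-\ph(X^*_s)|^p\,\big|\,\mathcal F_s\big]\Big)^{1/p}.
\]
By dominated convergence, $h^{-1/2}u(s,X_s^*,Z_s)1_{\{s<\tau^*\}}\to0$ in probability as $s\uparrow T$. Together with \eqref{lower}, this shows that $\PP(\tau^*=T,\ X^*_T\in\operatorname{int}I)=0$. Hence \eqref{optphi} holds with $g$ in place of $\ph$.

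\emph{Step 4: uniqueness.} An optimal pair $(X,\tau)$ is a constant maximizing sequence. By \eqref{defect} and Lemma \ref{lem:strict}, $X=X^*$ on $[t,\tau\wedge\tau^*]$. By \eqref{maxseq}, $u(\tau,X_\tau,Z_\tau)=0$. Therefore $\tau\ge\tau^*$.
\end{proof}

\section{The free boundary for the option-type utility}

From now on, $g$ is given by \eqref{option} with
\begin{equation}\label{param}
0\le K<b,\qquad r>0,
\end{equation}
so that $rc>0$. Conditions \eqref{cond} and \eqref{zero} are no longer assumed. Define
\[
w=\gamma V-(x-c)V_x.
\]
This function is continuous and vanishes on $\ER$. It controls the time spent before stopping.

\begin{lemma}\label{lem:w}
For every maximizing sequence at a point $P$ with $x>0$,
\begin{equation}\label{wbound}
w(P)\ge\limsup_{j\to\infty}\E\big[e^{-\beta(\tau_j-t)}\,c\,(e^{r(\tau_j-t)}-1)\,\ph'(X^j_{\tau_j})\big]\ge0.
\end{equation}
Moreover $\ER=\{x\ge G(t,z)\}$, where $G$ takes values in $(\hx,\infty]$ and is nonincreasing in $t$. If $\beta\le\beta_c(|\theta(z)|)$, then $G(\cdot,z)\equiv\infty$. Otherwise,
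\begin{equation}\label{GT}
G(T-,z)=\max\Big\{\hx,\ c+\frac{\gamma rc}{\beta-\beta_c(|\theta(z)|)}\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
For $0<\eps<\frac12$, the process $X^\eps_s=(1-\eps)X_s+\eps ce^{r(s-t)}$ is admissible from $x-\eps(x-c)$. Since $|\ph''(x)|\le C(1+x)^{\gamma-2}$,
\[
\ph(X^\eps_\tau)\ge\ph(X_\tau)+\eps\ph'(X_\tau)\big(ce^{r(\tau-t)}-X_\tau\big)-C\eps^2(1+X_\tau^\gamma).
\]
Apply this to the maximizing sequence, and let $j\to\infty$ and then $\eps\to0$. We get
\[
-(x-c)V_x(P)\ge\limsup_j\E\big[e^{-\beta(\tau_j-t)}\ph'(X^j_{\tau_j})\big(ce^{r(\tau_j-t)}-X^j_{\tau_j}\big)\big].
\]
Add $\gamma V(P)$ and use $\gamma\ph(x)-(x-c)\ph'(x)=(1-\gamma)k(\hx-x)^+\ge0$. This proves \eqref{wbound}.

For $x>\hx$, the function $\tilde u=u/(x-c)^\gamma$ has $\tilde u_x=-w/(x-c)^{\gamma+1}\le0$. With Lemma \ref{lem:affine}(ii) and the monotonicity of $V$ in $t$, this gives the description of $\ER$. The same lemma and \eqref{Psi} give the claim $G\equiv\infty$ and the inequality ``$\ge$'' in \eqref{GT}.

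For the reverse inequality, let $y_0=(x_0,z_0)$ satisfy $x_0>\hx$ and $\Psi(x_0,|\theta(z_0)|)<0$. For small $\eps$ and $\delta$, the function $\Phi=\ph+\eps|y-y_0|^2$ satisfies $\sup_\pi L^\pi\Phi\le0$ on $\{|y-y_0|\le\delta\}$. Lemma \ref{lem:comp} gives
\begin{equation}\label{barrier}
\max_{|y-y_0|=\delta}u(t,y)\le\eps\delta^2\quad\Longrightarrow\quad(t,y_0)\in\ER.
\end{equation}
The left side holds for $t$ near $T$, which proves \eqref{GT}. For later use, note that $\eps$ and $\delta$ depend on the market only through its coefficients near $z_0$.
\end{proof}

\begin{lemma}\label{lem:convex}
Let $P_0\in\ER$ and $\eps>0$. Then $|u_t|\le\eps$ and $D_y^2u\ge-\eps\,\mathrm{Id}$ at all regular points in some neighborhood of $P_0$.
\end{lemma}
\begin{proof}
Fix a closed ball $N_0\subset\{t<T,\ x>\hx\}$ centered at $P_0=(t_0,x_0,z_0)$. We claim that for $P$ close enough to $P_0$, the normalized pairs of every maximizing sequence at $P$ eventually satisfy
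\begin{equation}\label{close}
\|F^\ph(\cdot\,;M,\sigma)-\ph\|_{C^{1,1}(N_0)}\le\eps.
\end{equation}
Otherwise there are $P_j\to P_0$ and pairs $(M^j,\sigma_j)$ that violate \eqref{close}, are $1/j$-optimal at $P_j$, and make the expectation in \eqref{wbound} at most $w(P_j)+1/j$. Now $w(P_j)\to0$, $\ph'>0$, and $M^j_{\sigma_j}$ and $1/D_{\sigma_j}$ are tight. Hence $\sigma_j\to0$ in $\Q$-probability. It follows that $\E^\Q\ph(x_0M^j_{\sigma_j})\to V(P_0)=\ph(x_0)$. The tangent line of $\ph$ at $x_0$ touches $\ph$ nowhere else, and $\E^\Q M^j_{\sigma_j}\le1$. Therefore $M^j_{\sigma_j}\to1$ in probability.

Since $\sigma_j\to0$, the variable $D_{\sigma_j}-1$ and its parameter derivatives tend to zero in probability, uniformly on $N_0$. So the integrand of $F^\ph$ in \eqref{rep} tends to $\ph$ in $C^{1,1}(N_0)$ in probability. Its norm is uniformly integrable by the bounds following \eqref{rep}. This gives \eqref{close} for large $j$, a contradiction.

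Finally, $u\ge F^\ph-\ph$ everywhere, with equality at $P$ in the limit along a maximizing sequence. Thus \eqref{close} gives
\[
u(P+e)-u(P)\ge-\eps|e|,\qquad u(P+e)+u(P-e)-2u(P)\ge-\eps|e|^2
\]
for all $P$ near $P_0$ and all small $e$.
\end{proof}

In the next three lemmas we fix $P_0=(t_0,x_0,z_0)$ with
\begin{equation}\label{local}
x_0=G(t_0,z_0)<\infty,\qquad\Psi(x_0,\theta_*(z_0))>0.
\end{equation}

\begin{lemma}\label{lem:parabolic}
There is $\delta>0$ such that, at all regular points near $P_0$,
\begin{equation}\label{unif}
V_{xx}\le-\delta,\qquad|\pi^*|\le1/\delta,\qquad\dist(\pi^*,\Ran(z_0))\ge\delta.
\end{equation}
Moreover, $\Psi(x_0,|\theta(z_0)|)<0$.
\end{lemma}
\begin{proof}
All coefficients are evaluated at $P_0$. Put $A=-\ph''$ and $B=\beta\ph-rx_0\ph'$. Then \eqref{local} says that $2AB<\theta_*^2\ph'^2$. Take any regular points $P_j\to P_0$ along which the bounded matrices $D_y^2u$ converge:
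\[
u_{xx}\to\alpha,\qquad\nabla_zu_x\to p,\qquad\tr(aa^\top D_z^2u)\to q.
\]
By Lemma \ref{lem:convex}, $u_t\to0$ and the limit matrix is positive semidefinite. Hence $\alpha,q\ge0$ and $|a^\top p|^2\le\alpha q$. Passing to the limit in \eqref{super} gives
\[
q+2\pi\cdot(\theta\ph'+a^\top p)-(A-\alpha)|\pi|^2\le2B\qquad\text{for all }\pi\in H.
\]
Thus $\alpha\le A$. If $\alpha=A$, then $\theta\ph'+\Pi a^\top p=0$, and we set $\bar\pi=0$. If $\alpha<A$, we set $\bar\pi=(\theta\ph'+\Pi a^\top p)/(A-\alpha)=\lim\pi^*(P_j)$. In both cases $q+(A-\alpha)|\bar\pi|^2\le2B$, and the vector $\zeta=(A-\alpha)\bar\pi-a^\top p$ satisfies $\Pi\zeta=\theta\ph'$. By the Cauchy--Schwarz inequality,
\[
|\zeta|^2\le\big((A-\alpha)|\bar\pi|+\sqrt{\alpha q}\big)^2\le A\big((A-\alpha)|\bar\pi|^2+q\big)\le2AB<\theta_*^2\ph'^2.
\]
The definition of $\theta_*$ gives $\zeta\notin\Ran(z_0)$, and hence $\bar\pi\notin\Ran(z_0)$. In particular $\bar\pi\ne0$, so $\alpha<A$. Since the sequence was arbitrary, \eqref{unif} follows by compactness.

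Suppose $\Psi(x_0,|\theta(z_0)|)=0$. Then $\theta_*(z_0)>|\theta(z_0)|$, so $\theta(z_0)\notin\Ran(z_0)$. With the feedback $\pi_0(y)=\theta(z)\ph'(x)/|\ph''(x)|$, the linear operator $\partial_t+L^{\pi_0}$ is thus uniformly parabolic near $P_0$. By \eqref{super},
\[
u_t+L^{\pi_0}u\le-\Psi(x,|\theta(z)|)\quad\text{a.e.}
\]
By \eqref{Psi} and $rc>0$, the set $\{\Psi(x,|\theta(z)|)>0\}$ is a cylinder with a smooth lateral boundary through $P_0$. In it, $u>0$ by Lemma \ref{lem:affine}(ii). Hopf's lemma gives $\nabla_yu(P_0)\ne0$, a contradiction.
\end{proof}

We use the following form of the Evans--Krylov theorem (Krylov (1983), Wang (1992); see also Lieberman (1996), Chapter XIV).

\medskip\noindent{\bf (EK)} \emph{Let $f\in W^{2,1}_\infty$ solve $f_t+\sup_\nu\{\tr(A^\nu D^2f)+f^\nu\}=0$ a.e. Suppose that the matrices $A^\nu$ are uniformly positive definite, and that $A^\nu$ and $f^\nu$ are bounded in a H\"older norm uniformly in $\nu$. Then $f_t$ and $D^2f$ are H\"older continuous, with local estimates, in the interior and up to any flat part of the lateral boundary on which $f=0$.}

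\medskip
Lower-order terms can be included in $f^\nu$, because $f$ and its spatial gradient are H\"older continuous. Let $\mathcal K$ be the compact set of $\pi\in H$ satisfying the last two bounds in \eqref{unif}. Near $P_0$, the maximum in \eqref{HJB} may be restricted to $\mathcal K$, and then (EK) applies in $\CR$. Since $V_{xx}\le-\delta$, equation \eqref{HJB} is also smooth in the derivatives of $V$. Schauder estimates show that $V\in C^\infty(N\cap\CR)$ for some neighborhood $N$ of $P_0$.

\begin{lemma}\label{lem:lip}
The function $G$ is finite and Lipschitz near $(t_0,z_0)$.
\end{lemma}
\begin{proof}
In $N\cap\CR$, let $\mathcal L=\partial_t+L^{\pi^*}$. Differentiating \eqref{HJB} gives
\[
\mathcal LV_t=0,\qquad|\mathcal LV_{z_i}|\le C,\qquad\mathcal Lw=-rcV_x.
\]
For the last identity, note that $\lambda^{-\gamma}V(t,c+\lambda(x-c),z)$ solves \eqref{HJB} with the coefficient $rx$ replaced by $r(x-c+c/\lambda)$, and differentiate at $\lambda=1$.

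Fix a small $\delta>0$. Let $(t_1,y_1)\in\CR$ be near $P_0$, and let $f$ be one of $\pm V_t,\pm V_{z_i}$. On $\CR\cap\{t_1\le t<t_1+\delta^2,\ |y-y_1|<\delta\}$, consider
\[
\Theta=C_1\big(w+\eps(|y-y_1|^2+t-t_1)\big)+f.
\]
Choose $\eps$ small and then $C_1$ large, independently of $(t_1,y_1)$, so that $\mathcal L\Theta<0$ and $C_1\eps\delta^2\ge\sup|f|$. As $w\ge0$, we have $\Theta\ge0$ where $|y-y_1|=\delta$ or $t=t_1+\delta^2$. At points of $\ER$, $f$ tends to zero by Lemmas \ref{lem:affine}(ii) and \ref{lem:convex}. The maximum principle gives $\Theta(t_1,y_1)\ge0$.

Thus $|\tilde u_t|+|\nabla_z\tilde u|\le-C\tilde u_x$ a.e.\ near $P_0$; on $\ER$ both sides vanish a.e. So $\tilde u$ is nonincreasing along an open cone of directions around the positive $x$-axis. Its zero set is therefore locally the epigraph of a Lipschitz function.
\end{proof}

\begin{lemma}\label{lem:uxx}
There is $\delta>0$ such that $u_{xx}\ge\delta$ in $\CR$ near $P_0$.
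\end{lemma}
\begin{proof}
Otherwise, by Lemma \ref{lem:convex}, there are $P_j=(t_j,x_j,z_j)\in\CR$ with $P_j\to P_0$ and $u_{xx}(P_j)\to0$. Let $d_j=G(t_j,z_j)-x_j\to0$ and
\[
u_j(s,x,z)=d_j^{-2}u(t_j+d_j^2s,\ x_j+d_jx,\ z_j+d_jz).
\]
These functions have bounded spatial Hessians, and vanish with their spatial gradients at $(0,1,0)$. By Lemmas \ref{lem:convex} and \ref{lem:lip}, a subsequence converges locally uniformly to a time-independent convex function $u_\infty\in C^{1,1}$. The rescaled free boundaries converge to a Lipschitz graph $x=\Gamma(z)$ with $\Gamma(0)=1$, and $u_\infty=0$ for $x\ge\Gamma(z)$.

On the connected set $\Omega=\{x<\Gamma(z)\}$, the Hessians converge locally uniformly by (EK). Hence $\partial_{xx}u_\infty(0)=0$ and
\begin{equation}\label{blow}
\max_{\pi\in\mathcal K}\big\{\tr(A^\pi D^2u_\infty)+L^\pi\ph(P_0)\big\}=0\quad\text{in }\Omega,
\end{equation}
where $A^\pi$ is the matrix of second-order coefficients of $L^\pi$ at $z_0$. This operator is convex, uniformly elliptic and translation invariant. So $\partial_{xx}u_\infty\ge0$ is a supersolution for the minimal Pucci operator (Caffarelli-Cabr\'e (1995), Chapter 5). By the strong maximum principle it vanishes throughout $\Omega$. Integrating in $x$ from the graph gives $u_\infty\equiv0$. This contradicts \eqref{blow}, since $L^\pi\ph(P_0)\le\Psi(x_0,|\theta(z_0)|)<0$.
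\end{proof}

\begin{theorem}\label{thm:fb}
Assume {\rm(M)}, and let $g$ be given by \eqref{option} with \eqref{param}. If $P_0$ satisfies \eqref{local}, then $G$ is finite and $C^\infty$ near $(t_0,z_0)$. Near $P_0$, the restriction of $V$ to $\{x\le G(t,z)\}$ is $C^\infty$ up to the boundary, and $V_{xx}<0$ there.

In particular, if $\beta\le\beta_c(\theta_*(z))$ for all $z$, then $\{G<\infty\}$ is open and $G$ is $C^\infty$ on it.
\end{theorem}
\begin{proof}
Put $p=-u_x$ and $v(t,p,z)=u+xp$. By Lemma \ref{lem:uxx}, the map $(t,x,z)\mapsto(t,p,z)$ takes a neighborhood of $P_0$ in $\{x\le G\}$ homeomorphically onto a neighborhood of $(t_0,0,z_0)$ in $\{p\ge0\}$. We have $v=0$ on $\{p=0\}$, and
\begin{gather*}
v_p=x,\qquad v_t=u_t,\qquad\nabla_zv=\nabla_zu,\\
v_{pp}=-\frac1{u_{xx}},\qquad\nabla_zv_p=-\frac{\nabla_zu_x}{u_{xx}},\qquad D_z^2v=D_z^2u-\frac{\nabla_zu_x\nabla_zu_x^\top}{u_{xx}}.
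\end{gather*}
Thus $v\in W^{2,1}_\infty$. Write $A=-\ph''(x)$. We claim that \eqref{HJB} becomes another Bellman equation:
\begin{equation}\label{hodo}
\begin{split}
v_t+\max_{\nu\in\R^d}\Big\{\tfrac12|\nu|^2v_{pp}+\nu\cdot a^\top\nabla_zv_p+\tfrac12\tr(aa^\top D_z^2v)+\frac{|\Pi\nu-V_x\theta|^2}{2A}\Big\}\qquad&\\
{}+\mu\cdot\nabla_zv+rxV_x-\beta V&=0.
\end{split}
\end{equation}
Here $x=v_p$, $V_x=\ph'(v_p)-p$ and $V=\ph(v_p)+v-pv_p$ are H\"older continuous functions of $(t,p,z)$. To verify \eqref{hodo}, substitute $\nu=-a^\top\nabla_zu_x-u_{xx}\pi$ with $\pi\in\R^d$. The expression in braces becomes
\[
\tfrac12\tr(aa^\top D_z^2u)-\tfrac12u_{xx}|\pi|^2+\frac{|\eta+u_{xx}\Pi\pi|^2}{2A}.
\]
It is strictly concave in $\pi$, because $0<u_{xx}<A$. Its maximum is attained at $\pi=\eta/(A-u_{xx})=\pi^*$ and equals $\frac12\tr(aa^\top D_z^2V)+|\eta|^2/(2|V_{xx}|)$, as required.

The maximizer $\nu^*$ is bounded, and $\dist(\nu^*,\Ran(z))=u_{xx}\dist(\pi^*,\Ran(z))$ is bounded away from zero. So the maximum in \eqref{hodo} may be restricted to a compact set on which the operators are uniformly parabolic. By (EK), $v_t$ and $D^2v$ are H\"older continuous up to $p=0$.

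Both $u_{xx}$ and $A-u_{xx}$ are bounded away from zero. Hence the left side of \eqref{hodo} is a smooth function of $(p,z)$, $v$ and the derivatives of $v$, on a neighborhood of their range. Boundary Schauder estimates, applied repeatedly to difference quotients in $(t,z)$, and the equation itself give $v\in C^\infty$ up to $p=0$. Therefore $G=v_p(t,0,z)$ is smooth. Since $v_{pp}<0$, the inverse change of variables is smooth up to the boundary, and so is $u=v-pv_p$. The last assertion follows from \eqref{Psi} and $rc>0$.
\end{proof}

\section{Classification in one-factor markets}

Fix $\rho\in[-1,1]$ and $\theta_0>0$. Let $\mathcal M(\rho,\theta_0)$ be the class of markets satisfying (M) with
\[
n=m=1,\quad d=2,\qquad a=(\rho,\sqrt{1-\rho^2}),\qquad\theta=(\vartheta(z),0),\quad\vartheta\ge\theta_0.
\]
Here $\theta_*=\vartheta/|\rho|$. The second critical discount rate is
\[
\beta^*=\beta_c(\theta_0/|\rho|)=r\gamma+\frac{\gamma\theta_0^2}{2\rho^2(1-\gamma)},
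\]
with $\beta^*=\infty$ if $\rho=0$. We keep \eqref{option} and \eqref{param}.

Suppose $\rho\ne0$, and put $\kappa=\theta_0/\rho$. Replacing $Z$ by $-Z$ and $W^2$ by $-W^2$ changes the sign of $\rho$, so we may choose that sign. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. All our examples have the form
\begin{equation}\label{example}
\vartheta(z)=\theta_0+(\theta_1-\theta_0)\chi(z-4),\qquad\mu(z)=\arctan z+\Lambda\chi(z),
\end{equation}
with $\theta_1>\theta_0$ and $\Lambda>0$. Let $V^1(t,x)$ and $G^1(t)$ be the value and the free boundary for the constant Sharpe ratio $\theta_1$. Then
\begin{equation}\label{V1}
V\le V^1,\qquad\lim_{\Lambda\to\infty}V(t,x,2)=V^1(t,x).
\end{equation}
For the inequality, note that $V^1$ satisfies \eqref{super} a.e.\ in the market \eqref{example}, because $\pi\vartheta V^1_x\le|\pi|\theta_1V^1_x$. This property is preserved by mollification in $(t,\log x)$. Averaging over earlier times and larger wealth gives smooth supersolutions above $\ph$, and It\^o's formula shows that they dominate $V$. For the limit, note that from $z=2$ we have $Z_s\to\infty$ in probability at every later time. So the density $D$ in \eqref{rep} converges, uniformly in time and in every $L^q$, to the density for the ratio $\theta_1$.

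\begin{lemma}\label{lem:none}
In the market \eqref{example}, let $t<T$ and $z<4$. If $V(t,\cdot,z)$ is affine on an open interval, then an optimal pair from $(t,x,z)$ exists for at most one $x$ in that interval.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:w}, the interval lies below $G(t,z)$. Suppose that $x_1<x_2$ in the interval have optimal pairs $(X^i,\tau_i)$. Then $\tau_i>t$ by \eqref{maxseq}. By \eqref{defect}, $V(s,\cdot,Z_s)$ is affine between $X^1_s$ and $X^2_s$ for $s\le\tau_1\wedge\tau_2$.

Let $\bar X=(X^1+X^2)/2$. Fix $x_1<x'<\bar X_t<x''<x_2$ and a small $\eps>0$. There is a stopping time $\sigma$ with $t<\sigma\le\tau_1\wedge\tau_2\wedge\frac{t+T}2$ such that, on $[t,\sigma]$, $Z$ stays in a compact subset of $(-\infty,4)$ and
\[
X^1_s\le x'\le\bar X_s\pm\eps e^{r(s-t)}\le x''\le X^2_s.
\]
Let $Y$ be the difference quotient of $V$ between $x'$ and $x''$. On $[t,\sigma]$, the two processes
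\[
e^{-\beta s}V(s,\bar X_s\pm\eps e^{r(s-t)},Z_s)=\frac{e^{-\beta s}}2\sum_{i=1}^2V(s,X^i_s,Z_s)\pm\eps e^{-rt}e^{(r-\beta)s}Y(s,Z_s)
\]
are supermartingales, and the first term on the right is a martingale. Hence $e^{(r-\beta)s}Y(s,Z_s)$ is a martingale there.

Since $Y\in W^{2,1}_{\infty,loc}$ and $Z$ is nondegenerate, the It\^o--Krylov formula applies (Krylov (1980), Section 2.10). By \eqref{char}, $Y_z=-\kappa Y$ along the path. Therefore $dY=(\beta-r)Y\,ds-\kappa Y\,a\,dW$, and
\[
d\big(\log Y(s,Z_s)+\kappa Z_s\big)=\big(\beta-r-\tfrac12\kappa^2+\kappa\mu(Z_s)\big)ds\qquad\text{on }[t,\sigma].
\]
For fixed $s>t$, it follows that on $\{\sigma>s\}$ the pair $(Z_s,\int_t^s\mu(Z_l)dl)$ lies on the graph of a deterministic continuous function. But $\mu'>0$, so this two-dimensional diffusion satisfies H\"ormander's bracket condition and has a density (Nualart (2006), Section 2.3). Thus $\PP(\sigma>s)=0$ for every $s>t$, a contradiction.
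\end{proof}

We now produce affine pieces by sliding a family of supersolutions. These are affine in $x$, with slope proportional to $e^{-\kappa z}$. For such a function, $\Phi_{xx}=0$ and $\theta_0\Phi_x+\rho\Phi_{xz}=0$, so $L^\pi\Phi$ does not depend on $\pi$ when $z\le4$.

\begin{lemma}\label{lem:upper}
If $\beta>\beta^*$, there are a market \eqref{example}, a time $t\in(0,T)$, a point $z\in[-1,3]$ and $\delta>0$ such that $G(t,z)<\infty$ and $V(t,\cdot,z)$ is affine on $[G(t,z)-\delta,\,G(t,z)]$. Here we take $\rho>0$.
\end{lemma}
\begin{proof}
We have $\kappa\ge\theta_0$ and $\beta>\beta_c(\kappa)$. By \eqref{Psi}, there is $x_1>\hx$ such that
\[
\Psi(x,\theta_0)\le\Psi(x,\kappa)<0\qquad\text{for }x\ge x_1.
\]
By \eqref{GT}, we can choose $\theta_1>\theta_0$, with $\beta_c(\theta_1)$ just below $\beta$, so that $G^1(T-)$ is finite and $\ph'(G^1(T-))\le e^{-4\kappa}\ph'(x_1)$. Next fix $t$ so close to $T$ that $G^1(t)<\infty$ and $(t,x_1,-1)\in\ER$ for every $\Lambda$. This is possible by \eqref{barrier}, since $u\le V^1-\ph$ and the coefficients near $z=-1$ do not depend on $\Lambda$.

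Let $\lambda_1=e^{3\kappa}\ph'(G^1(t))$. For $0<\lambda\le\lambda_1$, define a curve $x=\xi_\lambda(z)\ge x_1$ by
\[
\ph'(\xi_\lambda(z))=\lambda e^{-\kappa z},\qquad-1\le z\le3.
\]
At time $t$, both endpoints of each curve lie in $\ER$, because $\xi_\lambda(-1)\ge x_1$ and $\xi_\lambda(3)\ge G^1(t)$. For small $\lambda$ the whole curve lies in $\ER$. Since $\xi_{\lambda_1}(2)<G^1(t)$, \eqref{V1} allows us to fix $\Lambda$ so large that the curve $\xi_{\lambda_1}$ meets $\CR$. Let $\lambda_*<\lambda_1$ be the largest $\lambda$ whose curve lies in $\ER$.

Consider the tangent lines
\[
\Phi_\lambda(x,z)=\ph(\xi_\lambda(z))+\lambda e^{-\kappa z}(x-\xi_\lambda(z))\ge\ph(x).
\]
On the curve $x=\xi_\lambda(z)$, we have $\partial_z\Phi_\lambda=0$ and $\partial_{zz}\Phi_\lambda=\kappa^2\ph'^2/|\ph''|$. Hence $L^\pi\Phi_\lambda=\Psi(\xi_\lambda,\kappa)<0$ there. By continuity, for some $\delta>0$ and all $\lambda$ near $\lambda_*$, we have $L^\pi\Phi_\lambda<0$ on the closure of
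\[
O=\{|x-\xi_{\lambda_*}(z)|<\delta,\ -1<z<3\}.
\]
By concavity, $V(t,\cdot,z)\le\Phi_\lambda(\cdot,z)$ whenever $(t,\xi_\lambda(z),z)\in\ER$. This holds for all $z\in[-1,3]$ if $\lambda=\lambda_*$, and for $z\in\{-1,3\}$ if $\lambda\le\lambda_1$.

Suppose that $V(t,\cdot)<\Phi_{\lambda_*}$ on both curves $x=\xi_{\lambda_*}(z)\pm\delta$. Then $V(t,\cdot)\le\Phi_\lambda$ on $\partial O$ for $\lambda$ slightly above $\lambda_*$. Lemma \ref{lem:comp} puts the whole curve $\xi_\lambda$ in $\ER$, contrary to the choice of $\lambda_*$. So equality holds at a point of one of the two curves. It cannot be the upper one, where $V=\ph<\Phi_{\lambda_*}$. By concavity, for the corresponding $z$ we have $V(t,\cdot,z)=\Phi_{\lambda_*}(\cdot,z)$ on $[\xi_{\lambda_*}(z)-\delta,\xi_{\lambda_*}(z)]$. This also shows that $\xi_{\lambda_*}(z)=G(t,z)$.
\end{proof}

\begin{lemma}\label{lem:ruin}
If $K>0$ and $\rho\ne0$, there are a market \eqref{example}, a time $t\in(0,T)$, a point $z\in[-1,3]$ and $\delta>0$ such that $V(t,\cdot,z)$ is affine on $[0,\delta]$. Here we take $\rho<0$.
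\end{lemma}
\begin{proof}
Write $f(z)=V_x(t,0+,z)$ and $f^1=V^1_x(t,0+)$, so that $f\le f^1$. We first choose $\theta_1$ and $t$ such that, for every $\Lambda$,
\begin{equation}\label{slopes}
f(-1)\le2k,\qquad2ke^{4|\kappa|}\le f^1<\infty.
\end{equation}
Let $\theta_1=\ell/\sqrt h$ with $h=T-t\le1$. Since $\ph\ge c_1x^\gamma$ for some $c_1>0$, the strategy $\pi=\theta_1X/(1-\gamma)$ gives $V^1(t,1)\ge c_1\exp\big(\frac{\gamma\ell^2}{2(1-\gamma)}-\beta\big)$. Also $f^1\ge V^1(t,1)-g(0)$. So we can fix $\ell$ such that the lower bound on $f^1$ holds for all $h\le1$.

To see that $f^1<\infty$, use $\Phi=g(0)+\eps(2x/\delta-x^2/\delta^2)$ on $(0,\delta)$, with $\eps=\beta g(0)/(\theta_1^2+r)$. In the constant market, $\sup_\pi L^\pi\Phi\le(\theta_1^2+r)\eps-\beta g(0)=0$. For small $\delta$ we have $\Phi\ge\ph$ and $\Phi(\delta)\ge V^1(t,\delta)$. Lemma \ref{lem:comp}, with the variable $z$ omitted, gives $f^1\le2\eps/\delta$.

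For the bound on $f(-1)$, use
\[
\Phi=g(0)+2ke^{|\kappa|(z+1)}x+\eps(z+1)^2\qquad\text{on }(0,\delta)\times(-1-\delta,-1+\delta).
\]
Since $\beta g(0)>0$, we can choose new constants $\eps$ and $\delta$, independent of $h$ and $\Lambda$, with the following properties. On the closed rectangle, $L^\pi\Phi<0$ and $\Phi\ge\ph$. On its three sides other than $x=0$, $\Phi>\ph$. As $h\to0$, the factor started in this rectangle stays negative with probability tending to one, uniformly in $\Lambda$. Since $h\vartheta^2\le\ell^2$, it follows that $\sup|D-1|\to0$ in every $L^q$. By \eqref{rep}, $V(t,\cdot)\to\ph$ uniformly on the rectangle and uniformly in $\Lambda$. For small $h$ we have $\theta_1>\theta_0$, and Lemma \ref{lem:comp} gives $f(-1)\le2k$. This proves \eqref{slopes}.

Now let $\lambda_1=f^1e^{-3|\kappa|}$, and for $\lambda\ge\lambda_1$ put $\Phi_\lambda=g(0)+\lambda e^{|\kappa|z}x$. By \eqref{slopes}, $\Phi_\lambda\ge\ph$ for $z\ge-1$. By concavity, $V(t,\cdot,z)\le\Phi_\lambda(\cdot,z)$ if and only if $f(z)\le\lambda e^{|\kappa|z}$. This holds at $z=-1$ and $z=3$ for all $\lambda\ge\lambda_1$, and on all of $[-1,3]$ for large $\lambda$. By \eqref{V1}, we can fix $\Lambda$ so that it fails at $z=2$ for $\lambda=\lambda_1$. Let $\lambda_*>\lambda_1$ be the least $\lambda$ for which it holds on $[-1,3]$.

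For $\lambda\le\lambda_*$, we have $L^\pi\Phi_\lambda=-\beta g(0)+O(x)<0$ on some rectangle $[0,\delta]\times[-1,3]$. If $V(t,\delta,z)<\Phi_{\lambda_*}(\delta,z)$ for all $z\in[-1,3]$, then Lemma \ref{lem:comp} applies to some $\lambda<\lambda_*$, a contradiction. So equality holds for some $z$, and concavity gives $V(t,\cdot,z)=\Phi_{\lambda_*}(\cdot,z)$ on $[0,\delta]$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $g$ be given by \eqref{option} with $0\le K<b$, and let $r,\beta,T>0$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] In every market of $\mathcal M(\rho,\theta_0)$, problem \eqref{value} has an optimal pair from every state with $0\le t<T$ and $x>0$.
\item[\rm(ii)] In every market of $\mathcal M(\rho,\theta_0)$, $V(t,\cdot,z)$ is strictly concave for all $0\le t<T$ and all $z$.
\item[\rm(iii)] Either $\rho=0$, or $K=0$ and $\beta\le\beta^*$.
\end{itemize}
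More precisely, there are three cases.

\smallskip\noindent{\bf Case I: $\rho=0$, or $K=0$ and $\beta\le\beta^*$.} In every market of the class, the conclusions of Theorem \ref{thm:exist} hold, and $G$ is $C^\infty$ wherever it is finite.

\smallskip\noindent{\bf Case II: $\rho\ne0$, $K>0$ and $\beta\le\beta^*$.} In every market of the class, $G$ is $C^\infty$ wherever it is finite, and $V$ is strictly concave in $x$ near the graph of $G$. In some market, $V(t,\cdot,z)$ is affine on an interval $(0,\delta)$ for some $(t,z)$.

\smallskip\noindent{\bf Case III: $\beta>\beta^*$.} In some market of the class, $V(t,\cdot,z)$ is affine on an interval $(G(t,z)-\delta,G(t,z))$ for some $(t,z)$.

\smallskip
In the examples of Cases II and III, an optimal pair exists from at most one wealth level in the interval.
\end{theorem}
\begin{proof}
If $\beta\le\beta^*$, then \eqref{cond} holds by \eqref{Psi}, and Theorem \ref{thm:fb} applies at every finite boundary point. If $\rho=0$, condition (a) of \eqref{zero} holds. If $K=0$, condition (c) holds. So Lemma \ref{lem:strict} and Theorem \ref{thm:exist} apply in Case I, and (iii) implies (i) and (ii).

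Lemmas \ref{lem:ruin} and \ref{lem:upper} give the intervals in Cases II and III, and Lemma \ref{lem:none} gives the last assertion. Thus both (i) and (ii) fail when (iii) fails.
\end{proof}

\section{Conclusions}

For the option-type utility with $0\le K<b$ and $r>0$, a factor market has two critical discount rates. The first, $\beta_c(|\theta|)$, is the one known from the constant-coefficient model. It decides whether a manager with positive wealth ever stops early at a given factor level. The second, $\beta_c(\theta_*)$, depends on the correlation between the stocks and the factors. Up to this rate, the exercise boundary is a smooth surface. Above it, there are markets in which the manager wants an instantaneous lottery between exercising and continuing, and no trading strategy is optimal. If the fixed fee $K$ is positive, the same failure can occur next to zero wealth for any nonzero correlation.

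Two questions remain open here. We have not described the free boundary for $K\ge b$, although Theorem \ref{thm:exist} covers that range when $\theta_*\equiv\infty$. In Case III, we have not determined whether $G$ itself loses smoothness.

\end{document}
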